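\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sinkhorn's Algorithm for Multi-Marginal Optimal Transport:\\
Rates Independent of the Number of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
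\maketitle

\begin{abstract}
Multi-marginal optimal transport asks for the cheapest coupling of $N$ probability distributions. Its entropic regularization is usually solved by Sinkhorn's algorithm, which sweeps through the marginals and corrects them one at a time. For general bounded costs, the known linear rates only guarantee convergence after a number of sweeps that is \emph{exponential} in~$N$. We show that the dependence on $N$ can be removed entirely. Let $K$ be the range of the cost divided by the regularization parameter. For every $N$ and all marginals, one sweep multiplies the Kullback--Leibler divergence to the solution by at most $1-\Omega(e^{-K}/(1+K)^3)$. The factor $e^{-K}$ is unavoidable already for two marginals. We also prove sublinear rates that are polynomial in $K$ and free of $N$, and we show that all marginals can be updated at once with a step size free of $N$. For the unregularized problem on $n$ points, we lower the running time of Sinkhorn's method from $\tilde O(N^3n^N/\epsilon^2)$ to $O(Nn^N\log n/\epsilon^2)$.
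\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MOT) minimizes an expected cost over all joint distributions with $N$ prescribed marginals. It covers Wasserstein barycenters, matching for teams and models from density functional theory (see \cite{pass} for a survey). The standard numerical approach adds an entropic penalty and runs Sinkhorn's algorithm \cite{benamou}, known in statistics as iterative proportional fitting. For many structured costs, one step of this algorithm takes time polynomial in $N$ \cite{altschuler-boix}. The number of steps then decides whether the method is usable with many marginals.

With two marginals and a bounded cost, the linear convergence of Sinkhorn's algorithm is classical \cite{franklin}. Carlier \cite{carlier} extended it to $N$ marginals, with a contraction factor
\[
1-\frac{e^{-(16N-8)\|c\|_\infty/\eta}}{N}
\]
per sweep, where $c$ is the cost and $\eta$ the regularization parameter. This factor tends to one exponentially fast in $N$, even when $\|c\|_\infty/\eta$ stays fixed. It has remained open whether the algorithm really slows down as marginals are added.

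We show that it does not, using an idea from multi-agent learning. Alatur, Barakat and He \cite{alatur}, building on Cen, Chen and Chi \cite{cen}, study $N$ players who each apply a multiplicative update in a Markov potential game. They change the players' policies one at a time, bound each resulting error by Pinsker's inequality, and add up the errors using the additivity of the Kullback--Leibler (KL) divergence over product distributions. This is much less wasteful than the triangle inequality. Sinkhorn's algorithm also consists of $N$ multiplicative updates that improve a common objective, but its iterates are not product distributions. Our starting point is that the chain rule for the KL divergence still gives the $N$ coordinates one shared budget, and that this budget survives conditioning on any of them. Our results are the following.

\begin{itemize}
\item We prove linear and sublinear rates for the cyclic, greedy and random versions of Sinkhorn's algorithm. Counted in sweeps, they depend neither on $N$ nor on the marginals (Theorem~\ref{thm:main}). The exponential dependence of the linear rate on the range $K$ of $c/\eta$ is optimal, and the sublinear rates are polynomial in $K$.

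\item We show that the marginals can be updated simultaneously with a step size of order $1/\min\{N,1+K\}$. The classical choice is $1/N$ \cite{darroch}. No step size of larger order is stable in general.

\item We prove a rounding inequality whose constant does not depend on $N$. It gives an $\epsilon$-optimal coupling for unregularized MOT in $O(L\log L/\epsilon^2)$ expected operations, where $L=n^N$ is the size of the cost tensor (Theorem~\ref{thm:mot}). This saves a factor $N^2$ over the bound of \cite{lin}.
\end{itemize}

\section{Related Work}

For two marginals, linear convergence follows from a contraction in Hilbert's projective metric \cite{franklin}. The rate is exponentially poor in $K$, although it becomes polynomial under regularity assumptions on the cost and the marginals \cite{chizat}. Sublinear rates that are polynomial in $K$ appear in \cite{altschuler,dvurechensky,leger}.

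For $N$ marginals and bounded costs, well-posedness was proved in \cite{carlier-laborde} and convergence in \cite{dimarino}. Explicit linear rates were obtained for the cyclic algorithm in \cite{carlier} and for greedy variants in \cite{kostic}; see \cite{eckstein} for more general linear constraints. As far as we know, no linear rate independent of $N$ was available for general bounded costs. Table~\ref{tab} compares the explicit rates with ours.

For unregularized MOT, Lin, Ho, Cuturi and Jordan \cite{lin} bound the running time of the greedy algorithm by $\tilde O(N^3n^N/\epsilon^2)$. Accelerated variants \cite{lin,tupitsa} improve the dependence on $\epsilon$, but keep the factor $N^3$ and add a power of $n$.

Besides \cite{alatur,cen}, our proofs borrow several tools. Combining the chain rule with Pinsker's inequality goes back to Marton's work on concentration \cite{marton}. The summation by parts in Lemma~\ref{lem:max} is a standard device for martingales of bounded mean oscillation \cite{garsia}. The principle that variance bounds under all external fields give entropy bounds is due to \cite{anari}. Our contribution is to prove such bounds for Sinkhorn's iterates with constants free of $N$, and to control a whole nonlinear sweep.

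\begin{table}[h]
\centering
\caption{Number of sweeps needed to bring the KL divergence to the solution below $\delta$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Algorithm & Sweeps\\
\hline
Cyclic \cite{carlier} & $e^{O(NK)}\log(K/\delta)$\\
\hline
Greedy \cite{kostic} & $e^{O(NK)}\log(K/\delta)$\\
\hline
\textbf{Cyclic} & $O\big(K^3\min\{e^{K}\log(K/\delta),\,K^2/\delta\}\big)$\\
\hline
\textbf{Greedy or random} & $O\big(\min\{e^{K}\log(K/\delta),\,K^2/\delta\}\big)$\\
\hline
\textbf{Simultaneous} & $O\big(K\min\{e^{K}\log(K/\delta),\,K^2/\delta\}\big)$\\
\hline
\end{tabular}

\smallskip
{\small A sweep means $N$ single-marginal updates. Here $K=(\sup c-\inf c)/\eta\ge1$ and $\delta\le1/2$.}
\end{table}

\section{Preliminaries}

\noindent\textbf{Notation.}
Let $(X_i,\mu_i)$, $i=1,\dots,N$, be probability spaces, with $N\ge2$, and let $\mu=\otimes_i\mu_i$. We write $\nu(g)=\int g\,d\nu$ and $x_{<i}=(x_1,\dots,x_{i-1})$. The $i$-th marginal of $P$ is $P_i$. For functions $f_i$ on $X_i$ we set $\oplus f(x)=\sum_if_i(x_i)$. Measures on $X_i$ are identified with their densities with respect to $\mu_i$ when convenient. The total variation distance is $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The Hellinger distance is defined by $H^2(\nu,\nu')=\int(\sqrt{\nu}-\sqrt{\nu'})^2$, and it satisfies $H^2(\nu,\nu')\le\KL(\nu\|\nu')$.

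\medskip
\noindent\textbf{Entropic MOT.}
Let $\Pi$ be the set of probability measures on $\prod_iX_i$ with marginals $\mu_1,\dots,\mu_N$. Given a bounded measurable cost $c$ and $\eta>0$, the problem is
\begin{equation}\label{eq:eot}
\min_{Q\in\Pi}\ Q(c)+\eta\,\KL(Q\|\mu).
\end{equation}
We put $V=c/\eta$.

\medskip
\noindent\textbf{Gibbs plans.}
A \emph{Gibbs plan} is a probability measure $P\propto e^{\oplus f-V}\mu$ with bounded potentials $f_i$. Its \emph{factors} are the probability measures $p_i\propto e^{f_i}\mu_i$. Thus $P\propto e^{-V}p$ with $p=\otimes_ip_i$. We use the following result, which on finite spaces is the usual duality for exponential families.

\begin{fact}[Carlier and Laborde \cite{carlier-laborde}]\label{fact}
Let $m_1,\dots,m_N$ be probability measures whose densities with respect to $\mu_1,\dots,\mu_N$ are bounded above and away from zero. Exactly one Gibbs plan has these marginals. Its potentials, once their additive constants are normalized, depend smoothly on the densities in the $L^\infty$ norm.
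\end{fact}

Let $P^\star$ be the Gibbs plan in $\Pi$. For any Gibbs plan $P$, the function $\log(dP^\star/dP)$ has the form $\oplus g$, so it has the same integral under every $Q\in\Pi$. Hence
\begin{equation}\label{eq:pyth}
\KL(Q\|P)=\KL(Q\|P^\star)+\KL(P^\star\|P)\qquad\text{for all }Q\in\Pi.
\end{equation}
Taking $P\propto e^{-V}\mu$ shows that $P^\star$ solves \eqref{eq:eot}.

\medskip
\noindent\textbf{Error measures.}
For a Gibbs plan $P$ we define
\[
\Gap(P)=\KL(P^\star\|P),\qquad \Err(P)=\sum_{i=1}^N\KL(\mu_i\|P_i).
\]
The first equals the suboptimality of $f$ for the dual objective $\sum_i\mu_i(f_i)-\log\mu(e^{\oplus f-V})$. The second can be computed while the algorithm runs.

\medskip
\noindent\textbf{Parameters of the cost.}
Let $K=\sup V-\inf V$. Let $\beta_i$ be the supremum of $|V(x)-V(x')|$ over pairs that differ only in coordinate $i$. Put $\beta=\max_i\beta_i$ and $\tau=\sum_i\beta_i^2$. Our bounds are stated in terms of
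\begin{equation}\label{eq:params}
M=1+\min\{K,\tau\},\qquad
\lambda=\max\Big\{e^{-K},\frac{e^{-5\beta}}{2+2\tau}\Big\},\qquad
\Lambda=\min\{N,100M\}.
\end{equation}
Since $\beta\le K$ and $\beta\le\sqrt\tau\le1+\tau$, we have $\beta\le M$.

\begin{remark}
The inequalities $M\le1+K$ and $\lambda\ge e^{-K}$ are all that is needed for Table~\ref{tab}. The parameter $\tau$ gives better bounds for costs whose range grows with $N$.
\end{remark}

\section{Multi-Marginal Sinkhorn Algorithms}

The Sinkhorn update of marginal $i$ replaces a Gibbs plan $P$ by
\begin{equation}\label{eq:update}
P'(dx)=\frac{d\mu_i}{dP_i}(x_i)\,P(dx).
\end{equation}
It changes only the factor $p_i$. It makes the $i$-th marginal exact, and in general it disturbs all the others. We always start from $P^{(0)}\propto e^{-V}\mu$, and we consider four ways to pass from $P^{(t)}$ to $P^{(t+1)}$.

\begin{enumerate}
\item \textbf{Cyclic.} Apply \eqref{eq:update} once to every marginal. The order is arbitrary and may change with $t$.
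\item \textbf{Greedy.} Apply \eqref{eq:update} to one marginal that maximizes $\KL(\mu_i\|P^{(t)}_i)$.
\item \textbf{Random.} Apply \eqref{eq:update} to one marginal chosen uniformly at random.
\item \textbf{Simultaneous.} For a step size $\alpha>0$, set
\begin{equation}\label{eq:sim}
P^{(t+1)}(dx)\propto\prod_{i=1}^N\Big(\frac{d\mu_i}{dP^{(t)}_i}(x_i)\Big)^{\alpha}P^{(t)}(dx).
\end{equation}
\end{enumerate}
A sweep is one iteration of the first or last scheme, or $N$ iterations of the other two.

\begin{remark}
Update \eqref{eq:sim} is mirror descent with KL regularization on $P\mapsto\sum_i\KL(P_i\|\mu_i)$; see \cite{leger,aubin} for this view of Sinkhorn's algorithm. Each factor is updated from its own marginal alone, as each player's policy is updated from local information in \cite{alatur}. With $\alpha=1/N$ it is generalized iterative scaling \cite{darroch}.
\end{remark}

\section{Convergence Analysis}

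We first relate the errors of the marginals to the error of the joint plan. We then treat the regularized and the unregularized problems in turn. Proofs not given here are in Sections~\ref{sec:proof-add}--\ref{sec:aux}.

\subsection{From the Marginals to the Joint Plan}

Fix a Gibbs plan $P$, and let $\E$ denote expectation under $P$. Let $k_i=P(\cdot\mid x_{<i})$ be the conditional law of $x_i$, and put
\[
a_i=H(k_i,P_i).
\]
This function of $x_{<i}$ measures how much the earlier coordinates influence the $i$-th one. The next lemma is the form in which we use the idea of \cite{alatur,cen}.

\begin{lemma}[Shared Budget]\label{lem:budget}
For every $j$ and every $x_{<j}$, we have $\E\big[\sum_{i\ge j}a_i^2\mid x_{<j}\big]\le4M$. Moreover, $\sum_i\KL(P_i\|p_i)\le M$.
\end{lemma}

\begin{proof}
Given $x_{<j}$, the remaining coordinates have law proportional to $e^{-V(x_{<j},\cdot)}\otimes_{i\ge j}p_i$. By the chain rule, the KL divergence of this law from $\otimes_{i\ge j}p_i$ equals $\E[\sum_{i\ge j}\KL(k_i\|p_i)\mid x_{<j}]$. By Lemma~\ref{lem:tilt}, it is at most $M$. The case $j=1$ and convexity give $\sum_i\KL(P_i\|p_i)\le M$. Finally, the triangle inequality for $H$ gives $a_i^2\le2\KL(k_i\|p_i)+2\KL(P_i\|p_i)$.
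\end{proof}

For product measures, the KL divergence is the sum of the divergences of the marginals. For Gibbs plans this remains true up to constants that do not involve $N$.

\begin{proposition}[Approximate Additivity]\label{prop:add}
Let $P,Q$ be Gibbs plans and let $S=\sum_i\KL(Q_i\|P_i)$. Then
\begin{equation}\label{eq:add}
\lambda\,\KL(Q\|P)\le S\le\Lambda\,\KL(Q\|P),
\end{equation}
and
\begin{equation}\label{eq:stab}
\KL(Q\|P)\le2MS+9M\sqrt S.
\end{equation}
\end{proposition}

\subsection{Analysis with Entropic Regularization}

Define
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
(6\cdot10^4M^3)^{-1}&\text{for the cyclic scheme},\\
1/N&\text{for the greedy and random schemes},\\
\alpha&\text{for the simultaneous scheme with }\alpha\le1/\Lambda.
\end{cases}
\end{equation}

\begin{proposition}[Dual Improvement]\label{prop:improve}
For each of the four schemes, $\Gap(P^{(t)})$ is nonincreasing and at most $M$, and
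\[
\Gap(P^{(t)})-\Gap(P^{(t+1)})\ge\gamma\,\Err(P^{(t)})\qquad\text{for all }t\ge0.
\]
For the random scheme, the last inequality holds in expectation given $P^{(t)}$.
\end{proposition}

\noindent\textbf{Proof sketch (cyclic scheme).}
Let $P$ be the plan at the start of a sweep. By the time its turn comes, the $i$-th marginal has drifted from $P_i$ to some $\nu_i$. The sweep gains exactly $D=\sum_i\KL(\mu_i\|\nu_i)$, so the task is to bound the total drift $\Theta=\sum_iH^2(\nu_i,P_i)$ in terms of $D$. Let $\rho_j$ be the density, with respect to $P$, of the plan after $j$ updates. We show that
\[
H^2(\nu_i,P_i)\le9\,\E\big[a_i^2(\sqrt{\rho_{i-1}}-1)^2\big].
\]
Lemma~\ref{lem:budget} sums these $N$ terms at the price of a factor $4M$, which gives $\Theta\le36M\,\E\max_j(\sqrt{\rho_j}-1)^2$. A second use of the lemma bounds this expectation by $O(MD)$ when $D$ is small. Section~\ref{sec:proof-main} contains the details.

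\begin{theorem}[Sinkhorn with $N$ Marginals]\label{thm:main}
Let $c$ be any bounded measurable cost, and let $M,\lambda,\gamma$ be given by \eqref{eq:params} and \eqref{eq:gamma}. For each of the four schemes and every $t\ge1$,
\begin{equation}\label{eq:rates}
\Gap(P^{(t)})\le\min\Big\{M(1-\gamma\lambda)^t,\ \frac{121M^2}{\gamma t}\Big\},
\qquad
\frac1t\sum_{s=t}^{2t-1}\Err(P^{(s)})\le\Big(\frac{11M}{\gamma t}\Big)^2.
\end{equation}
For the random scheme these bounds hold in expectation. In particular, for every $N$ the cyclic scheme satisfies
\[
\Gap(P^{(t+1)})\le\Big(1-\frac{e^{-K}}{6\cdot10^4(1+K)^3}\Big)\Gap(P^{(t)}).
\]
\end{theorem}

\noindent\textbf{Comparison to Prior Work.}
\begin{itemize}
\item The exponent $O(NK)$ of \cite{carlier,kostic} is replaced by $K$, with no further assumption. This exponent is optimal. Section~\ref{sec:proof-main} gives, for every $N$, examples in which a cyclic sweep removes only an $O(e^{-K})$ fraction of the gap.

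\item The theorem is also useful when $K$ grows with $N$. Suppose that $\beta=O(1)$, as for a sum of bounded interactions on a graph of bounded degree. Then $K$ can be of order $N$, and the earlier bounds are $e^{O(N^2)}$. Ours show that $O(N)$ greedy sweeps, or $O(N^4)$ cyclic sweeps, halve the gap. If $\beta=O(1/\sqrt N)$, a constant number of sweeps is enough.

\item For the barycenter cost $c(x)=\min_y\frac1N\sum_i|x_i-y|^2$ on a Euclidean set of diameter one, $\beta\le1/(\eta N)$. Once $N\ge\max\{1,\eta^{-2}\}$, the rate per sweep is therefore an absolute constant, whatever the marginals.

\item The step size of the simultaneous scheme has the right order. For $K\ge2$, Section~\ref{sec:proof-main} gives an example in which $P^\star$ is unstable whenever $\alpha>3/\min\{N,\lfloor K\rfloor\}$.
\end{itemize}

\subsection{Analysis without Regularization}

To solve the unregularized problem, an iterate must be turned into an exact coupling. The rounding of \cite{altschuler}, extended to $N$ marginals in \cite{lin}, loses the \emph{sum} of the $N$ marginal errors in total variation. For product measures, the argument of \cite{alatur,cen} only loses the square root of the summed KL divergences. The same bound is attainable for every joint distribution.

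\begin{proposition}[Rounding]\label{prop:round}
Let $P$ be any probability measure on a finite product space. Let $m_1,\dots,m_N$ be target marginals, and put $h^2=\sum_iH^2(P_i,m_i)$. There is a probability measure $Q$ with marginals $m_1,\dots,m_N$ such that $\TV(P,Q)\le2h$.
\end{proposition}

In the next theorem, arithmetic operations, exponentials and logarithms have unit cost.

\begin{theorem}[Unregularized MOT]\label{thm:mot}
Let each $\mu_i$ have full support on $n\ge2$ points, let $c$ take values in $[0,1]$, and let $\epsilon\in(0,1)$. Put $L=n^N$ and $\eta=\epsilon/(2\log L)$. Using $O(N^2\log n/\epsilon^2)$ single-marginal updates and one rounding, the greedy scheme finds $Q\in\Pi$ with
\[
Q(c)\le\min_{Q'\in\Pi}Q'(c)+\epsilon.
\]
The random scheme, with restarts, finds such a $Q$ in an expected number of operations of
\[
O\Big(\frac{Nn^N\log n}{\epsilon^2}\Big)=O\Big(\frac{L\log L}{\epsilon^2}\Big).
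\]
The implied constants are absolute.
\end{theorem}

\noindent\textbf{Comparison to Prior Work.}
\begin{itemize}
\item As a function of the input size $L$, this is the bound proved for two marginals in \cite{dvurechensky}. Of the factor $N^2$ gained over \cite{lin}, one $N$ comes from the number of updates. The other comes from performing $\lfloor N/2\rfloor$ random updates in a constant number of passes over the tensor.

\item One can also write MOT as a packing linear program, as \cite{blanchet} does for two marginals. The solver of \cite{allen-zhu} then takes $O(NL\log L\cdot\log(1/\epsilon)/\epsilon)$ operations. That bound has the better dependence on $\epsilon$, and ours has the better dependence on $N$.
\end{itemize}

\section{Conclusion and Future Work}

For a cost of fixed range, the number of sweeps that Sinkhorn's algorithm needs does not grow with the number of marginals. This holds for cyclic, greedy, random and damped simultaneous updates. The proof carries an argument for product policies in potential games over to correlated plans, through the chain rule for the KL divergence. Some questions remain.

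\begin{itemize}
\item We have not determined the optimal power of $M$ for the cyclic scheme, and our numerical constant is large.
\item With two marginals, regularity of the data replaces $e^{-K}$ by an inverse polynomial \cite{chizat}. We do not know whether this holds uniformly in $N$.
\item It is open whether acceleration gives $O(L\log L/\epsilon)$ operations for unregularized MOT with no further factor of $N$.
\end{itemize}

\section{Proof of Proposition~\ref{prop:add} (Approximate Additivity)}
\label{sec:proof-add}

The proof has three steps. We turn Lemma~\ref{lem:budget} into a maximal inequality, deduce a comparison of variances, and integrate that comparison along a path of Gibbs plans. Throughout, $\|\cdot\|$ is the norm of $L^2(P)$.

We begin with a consequence of Lemma~\ref{lem:budget}. Let $0=B_0\le B_1\le\dots\le B_N$, where $B_i$ is a bounded function of $x_{<i}$. Summing by parts and conditioning on $x_{<j}$ gives
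\begin{equation}\label{eq:parts}
\E\sum_ia_i^2B_i=\sum_j\E\Big[(B_j-B_{j-1})\sum_{i\ge j}a_i^2\Big]\le4M\,\E B_N.
\end{equation}

\begin{lemma}\label{lem:max}
Let $P$ be a Gibbs plan. Let $\nu_i$ be probability densities on $X_i$, and put $\Theta=\sum_iH^2(\nu_i,P_i)$. Let $g_i(x_i)$ and $z_i(x_{<i})$ be bounded functions with $\nu_i(g_i)=0$. Suppose that
\[
\sum_i\E[z_i^2g_i^2]\le s^2\qquad\text{and}\qquad\sum_i\E[z_i^2]\,\nu_i(g_i^2)\le s^2.
\]
Then
\[
\Big\|\max_j\Big|\sum_{i\le j}z_ig_i\Big|\Big\|\le(10\sqrt M+2\sqrt\Theta)\,s.
\]
\end{lemma}

\begin{proof}
Write $z_ig_i=z_i(g_i-k_i(g_i))+z_ik_i(g_i)$. The first terms are martingale differences whose variances sum to at most $s^2$. By Doob's inequality they contribute at most $2s$.

For the second terms, we use $\nu_i(g_i)=0$ and the Cauchy--Schwarz inequality:
\[
|k_i(g_i)|=\Big|\int g_i(\sqrt{k_i}-\sqrt{\nu_i})(\sqrt{k_i}+\sqrt{\nu_i})\Big|
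\le H(k_i,\nu_i)\Big(\sqrt{k_i(g_i^2)}+\sqrt{\nu_i(g_i^2)}\Big).
\]
Put $b_i=|z_i|\big(\sqrt{k_i(g_i^2)}+\sqrt{\nu_i(g_i^2)}\big)$. This is a function of $x_{<i}$, and $\E\sum_ib_i^2\le4s^2$ by the two hypotheses. The triangle inequality for $H$ gives
\[
\sum_i|z_ik_i(g_i)|\le\sum_ia_ib_i+\sum_iH(P_i,\nu_i)\,b_i.
\]
The last sum has norm at most $2\sqrt\Theta\,s$, by Cauchy--Schwarz. For the other sum, let $A_i=\sum_{j\le i}a_jb_j$. Then $A_N^2\le2\sum_ia_ib_iA_i$. Applying \eqref{eq:parts} with $B_i=A_i^2$, we get
\[
\|A_N\|^2\le2\Big(\E\sum_ib_i^2\Big)^{1/2}\Big(\E\sum_ia_i^2A_i^2\Big)^{1/2}\le8\sqrt M\,s\,\|A_N\|.
\]
So $\|A_N\|\le8\sqrt M\,s$. We add the three contributions and use $M\ge1$.
\end{proof}

\begin{lemma}\label{lem:var}
For every Gibbs plan $P$ and all bounded functions $g_i$,
\[
\lambda\sum_i\Var_P(g_i)\le\Var_P(\oplus g)\le\Lambda\sum_i\Var_P(g_i).
\]
\end{lemma}

\begin{proof}
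\emph{Upper bound.} The constant $N$ follows from Cauchy--Schwarz. For the constant $100M$, center each $g_i$ under $P_i$ and apply Lemma~\ref{lem:max} with $\nu_i=P_i$ and $z_i=1$.

\emph{First lower bound.} We use the perturbation argument of \cite{holley}. The density $dP/dp$ takes values in $[r,e^Kr]$ for some $r>0$. Since $\Var(g)=\min_{y\in\mathbb R}\E(g-y)^2$, every $g$ satisfies $r\Var_p(g)\le\Var_P(g)\le e^Kr\Var_p(g)$. Therefore
\[
\Var_P(\oplus g)\ge r\sum_i\Var_p(g_i)\ge e^{-K}\sum_i\Var_P(g_i).
\]

\emph{Second lower bound.} Center each $g_i$ under $p_i$. Put $s^2=\sum_ip_i(g_i^2)$, $\sigma^2=\Var_P(\oplus g)$ and $\bar g_i=\E[g_i\mid x_{-i}]$, where $x_{-i}$ denotes all coordinates except the $i$-th. By Lemma~\ref{lem:tilt}, the law of $x_i$ given $x_{-i}$ has density in $[e^{-\beta_i},e^{\beta_i}]$ with respect to $p_i$. Hence
\[
|\bar g_i|\le(e^{\beta_i}-1)\sqrt{p_i(g_i^2)}\le\beta_ie^\beta\sqrt{p_i(g_i^2)},
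\qquad\text{and so}\qquad
\Big|\sum_i\bar g_i\Big|\le e^\beta\sqrt\tau\,s.
\]
The function $g_i-\bar g_i$ is orthogonal to all functions of $x_{-i}$. It follows that
\[
e^{-\beta}s^2\le\sum_i\E\Var_P(g_i\mid x_{-i})=\Cov_P\Big(\oplus g,\ \oplus g-\sum_i\bar g_i\Big)\le\sigma^2+e^\beta\sqrt\tau\,s\,\sigma.
\]
If $\sigma<s$, this gives $\sigma\ge e^{-2\beta}s/(1+\sqrt\tau)$. If $\sigma\ge s$, the same bound is trivial. We conclude using $\sum_i\Var_P(g_i)\le e^\beta s^2$ and $(1+\sqrt\tau)^2\le2+2\tau$.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:add}.}
Put $\xi_i=Q_i-P_i$ and $\langle\xi,g\rangle=\sum_i\int g_i\,d\xi_i$. For $u\in[0,1]$, let $R^u$ be the Gibbs plan with marginals $R^u_i=P_i+u\xi_i$, and let $f^u$ be its potentials. By Fact~\ref{fact}, $R^0=P$, $R^1=Q$, and $f^u$ is smooth in $u$. Differentiating $R^u(\oplus g)$ for a fixed bounded $g$ gives
\begin{equation}\label{eq:cov}
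\langle\xi,g\rangle=\Cov_{R^u}(\oplus g,\oplus\dot f^u).
\end{equation}
Define
\[
v_u=\langle\xi,\dot f^u\rangle=\Var_{R^u}(\oplus\dot f^u),\qquad
\chi_u=\sum_i\int\frac{\xi_i^2}{R_i^u}.
\]
Since $Q_i-R^u_i=(1-u)\xi_i$, the derivative of $\KL(Q\|R^u)$ is $(R^u-Q)(\oplus\dot f^u)=-(1-u)v_u$. Likewise, the derivative of $\sum_i\KL(Q_i\|R^u_i)$ is $-(1-u)\chi_u$. Both functions vanish at $u=1$, so
\begin{equation}\label{eq:integrals}
\KL(Q\|P)=\int_0^1(1-u)v_u\,du,\qquad S=\int_0^1(1-u)\chi_u\,du.
\end{equation}
Take $g_i=\xi_i/R_i^u$. It has mean zero under $R^u$, and $\sum_i\Var_{R^u}(g_i)=\chi_u$. By \eqref{eq:cov}, Cauchy--Schwarz and Lemma~\ref{lem:var},
\[
\chi_u=\Cov_{R^u}(\oplus g,\oplus\dot f^u)\le\sqrt{\Lambda\chi_uv_u},
\qquad
v_u=\sum_i\Cov_{R^u}(g_i,\dot f^u_i)\le\sqrt{\chi_uv_u/\lambda}.
\]
Thus $\lambda v_u\le\chi_u\le\Lambda v_u$, and \eqref{eq:add} follows from \eqref{eq:integrals}.\qed

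\medskip
\noindent\textbf{Proof of \eqref{eq:stab}.}
Let $p^u_i$ be the factors of $R^u$, and put $w^u_i=\log(p_i^u/R^u_i)$. Lemma~\ref{lem:tilt} gives $|w_i^u|\le\beta$. We have $\KL(R^u_i\|p^u_i)=R^u_i(e^{w^u_i}-1-w^u_i)$. By Lemma~\ref{lem:elem}(i) and Lemma~\ref{lem:budget},
\begin{equation}\label{eq:w}
\sum_iR^u_i\big((w_i^u)^2\big)\le(2+\beta)\sum_i\KL(R_i^u\|p_i^u)\le3M^2.
\end{equation}
Up to an additive constant, $w^u_i=f^u_i-\log(dR_i^u/d\mu_i)$. Each $\xi_i$ has total mass zero, so $\langle\xi,\dot w^u\rangle=v_u-\chi_u$. Integrating by parts in \eqref{eq:integrals} yields
\begin{equation}\label{eq:ibp}
\KL(Q\|P)-S=\int_0^1\langle\xi,w^u\rangle\,du-\langle\xi,w^0\rangle.
\end{equation}
Let $h^2=\sum_iH^2(Q_i,P_i)\le S$. We bound the two terms on the right.
\begin{enumerate}
\item By Cauchy--Schwarz, $(\sqrt{Q_i}+\sqrt{P_i})^2\le R_i^u/(u(1-u))$ pointwise. Hence $\chi_u\le h^2/(u(1-u))$. By \eqref{eq:w}, $|\langle\xi,w^u\rangle|\le\sqrt3M\sqrt{\chi_u}$. Since $\int_0^1(u(1-u))^{-1/2}du=\pi$, the integral in \eqref{eq:ibp} is at most $\pi\sqrt3Mh$.
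\item Write $\xi_i=2\sqrt{P_i}(\sqrt{Q_i}-\sqrt{P_i})+(\sqrt{Q_i}-\sqrt{P_i})^2$. Then \eqref{eq:w} at $u=0$ gives $|\langle\xi,w^0\rangle|\le2\sqrt3Mh+\beta h^2$.
\end{enumerate}
As $(\pi+2)\sqrt3<9$ and $1+\beta\le2M$, we obtain \eqref{eq:stab}.\qed

\section{Proof of Theorem~\ref{thm:main} (Entropic Regularization)}
\label{sec:proof-main}

\noindent\textbf{Proof of Proposition~\ref{prop:improve}.}
Taking $Q=\mu$ in \eqref{eq:pyth} and using Lemma~\ref{lem:tilt}, we get $\Gap(P^{(0)})\le\KL(\mu\|P^{(0)})\le M$. Next, if $P'\propto e^{\oplus g}P$, then
\begin{equation}\label{eq:gain}
\Gap(P)-\Gap(P')=\sum_i\mu_i(g_i)-\log P(e^{\oplus g}),
\end{equation}
because $P^\star$ has marginals $\mu_i$. Write $P=P^{(t)}$. We treat the schemes separately.

\medskip
\noindent\textbf{Greedy and random schemes.}
By \eqref{eq:gain}, update \eqref{eq:update} lowers the gap by exactly $\KL(\mu_i\|P_i)$. The maximum and the average of this quantity over $i$ are both at least $\Err(P)/N$.

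\medskip
\noindent\textbf{Simultaneous scheme.}
Let $\ell_i=\log(d\mu_i/dP_i)$ and $P'\propto e^{\alpha\oplus\ell}P$. We have
\[
P'_i(\ell_i)=\KL(P_i'\|P_i)-\KL(P_i'\|\mu_i)\le\KL(P_i'\|P_i).
\]
As in the duality of \cite{carlen}, the upper bound in \eqref{eq:add} now gives
\[
\log P(e^{\alpha\oplus\ell})=\alpha\sum_iP'_i(\ell_i)-\KL(P'\|P)\le(\alpha\Lambda-1)\KL(P'\|P)\le0.
\]
By \eqref{eq:gain}, the gain is at least $\alpha\sum_i\mu_i(\ell_i)=\alpha\,\Err(P)$.

\medskip
\noindent\textbf{Cyclic scheme.}
Relabel the coordinates so that the sweep visits them in the order $1,\dots,N$. Let $\nu_i$ be the $i$-th marginal just before its update. After $j$ updates the plan is $\rho_jP$, where
\[
\rho_j=\prod_{i\le j}\frac{d\mu_i}{d\nu_i}(x_i),\qquad\rho_0=1.
\]
The gain of the sweep is $D=\sum_i\KL(\mu_i\|\nu_i)\ge0$. In particular the gap never increases, so $\Gap(P)\le M$.

Suppose first that $D>1/(576M)$. Then \eqref{eq:add} with $Q=P^\star$ gives
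\[
\Err(P)\le100M\,\Gap(P)\le100M^2\le57600M^3D,
\]
as required. From now on assume $\sqrt{MD}\le1/24$. Put
\[
\Theta=\sum_iH^2(\nu_i,P_i),\qquad Y_j=\sqrt{\rho_j}-1,\qquad Y^*=\max_j|Y_j|.
\]

\emph{Step 1: bounding $\Theta$ by $Y^*$.}
Fix $y\in X_i$ and evaluate the densities $k_i,\nu_i,P_i$ at $y$. Since $\rho_{i-1}$ depends only on $x_{<i}$, we have $\E[\rho_{i-1}k_i]=\nu_i$. Also $\E k_i=P_i$ and $\E\rho_{i-1}=1$. Therefore
\[
\nu_i-P_i=\E\big[(\rho_{i-1}-1)(k_i-P_i)\big]
=\E\Big[Y_{i-1}(\sqrt{k_i}-\sqrt{P_i})\cdot(\sqrt{\rho_{i-1}}+1)(\sqrt{k_i}+\sqrt{P_i})\Big].
\]
Expanding the last product into four terms shows that its norm is at most $\sqrt{\nu_i}+3\sqrt{P_i}\le3(\sqrt{\nu_i}+\sqrt{P_i})$. Cauchy--Schwarz then gives
\[
(\sqrt{\nu_i}-\sqrt{P_i})^2\le9\,\E\big[Y_{i-1}^2(\sqrt{k_i}-\sqrt{P_i})^2\big].
\]
Integrating over $y$, we get $H^2(\nu_i,P_i)\le9\,\E[a_i^2Y_{i-1}^2]$. We sum over $i$ and apply \eqref{eq:parts} with $B_i=\max_{j<i}Y_j^2$ to obtain
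\begin{equation}\label{eq:step1}
\sqrt\Theta\le6\sqrt M\,\|Y^*\|.
\end{equation}

\emph{Step 2: bounding $Y^*$ by $D$ and $\Theta$.}
Let $z_i=\sqrt{\rho_{i-1}}$, $\psi_i=\sqrt{d\mu_i/d\nu_i}-1$ and $h_i=H(\mu_i,\nu_i)$. Then
\[
Y_i-Y_{i-1}=z_i\psi_i,\qquad\nu_i(\psi_i^2)=h_i^2,\qquad\nu_i(\psi_i)=-h_i^2/2,\qquad\sum_ih_i^2\le D.
\]
Put $g_i=\psi_i+h_i^2/2$, so that $\nu_i(g_i)=0$. The measure $z_i^2P$ is the plan just before update $i$. Hence $\E z_i^2=1$ and $\E[z_i^2g_i^2]=\nu_i(g_i^2)\le h_i^2$. Lemma~\ref{lem:max} therefore applies with $s=\sqrt D$. Since $Y_j=\sum_{i\le j}z_ig_i-\frac12\sum_{i\le j}z_ih_i^2$ and $\|z_i\|=1$, it gives
\begin{equation}\label{eq:step2}
\|Y^*\|\le(10\sqrt M+2\sqrt\Theta)\sqrt D+D/2.
\end{equation}

\emph{Step 3: conclusion.}
Combining \eqref{eq:step1}, \eqref{eq:step2} and $\sqrt{MD}\le1/24$, we find
\[
\sqrt\Theta\le60M\sqrt D+12\sqrt{MD}\sqrt\Theta+3\sqrt{MD}\sqrt D\le60M\sqrt D+\tfrac12\sqrt\Theta+\tfrac18\sqrt D.
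\]
Thus $\sqrt\Theta\le(120M+\frac14)\sqrt D$. By the triangle inequality,
\[
\Big(\sum_iH^2(\mu_i,P_i)\Big)^{1/2}\le\sqrt D+\sqrt\Theta\le122M\sqrt D.
\]
It remains to pass from $H^2$ to $\KL$. The factor $p_i$ either equals $\mu_i$, or was last set by an update that made the $i$-th marginal equal to $\mu_i$. In both cases $d\mu_i/dp_i\le e^\beta$, by Lemma~\ref{lem:tilt}. The same lemma gives $dp_i/dP_i\le e^\beta$. So $d\mu_i/dP_i\le e^{2\beta}$, and Lemma~\ref{lem:elem}(ii) yields
\[
\Err(P)\le(2+2\beta)\,122^2M^2D\le6\cdot10^4M^3D.
\]
This proves the proposition.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Write $G_t=\Gap(P^{(t)})$ and $S_t=\Err(P^{(t)})$, and apply Proposition~\ref{prop:add} with $Q=P^\star$.

By \eqref{eq:add}, $S_t\ge\lambda G_t$. Proposition~\ref{prop:improve} then gives $G_{t+1}\le(1-\gamma\lambda)G_t$. This proves the linear rate, and also the last claim of the theorem.

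Next, we have $G_t\le11M\sqrt{S_t}$. This follows from \eqref{eq:stab} if $S_t\le1$, and from $G_t\le M$ otherwise. Hence
\[
G_{t+1}\le G_t-\frac{\gamma}{121M^2}G_t^2.
\]
As long as the gaps are positive, this implies $1/G_{t+1}\ge1/G_t+\gamma/(121M^2)$. So $G_t\le121M^2/(\gamma t)$. Summing Proposition~\ref{prop:improve} gives $\gamma\sum_{s=t}^{2t-1}S_s\le G_t$, which is the second bound in \eqref{eq:rates}.

For the random scheme, take expectations in each recursion and use $\E[G_t^2]\ge(\E G_t)^2$.\qed

\medskip
\noindent\textbf{Optimality of the exponent.}
Take uniform marginals on $\{-1,1\}$ and $V=J\,\mathbf 1\{x_1\ne x_2\}+\zeta x_2$, with $J>0$ and $0<\zeta\le1$. Then $K=J+2\zeta$, and the coordinates $3,\dots,N$ play no role. The iterates are proportional to $\exp(\frac J2x_1x_2+\theta_1x_1+\theta_2x_2)$. They start at $\theta=(0,-\zeta)$, and the solution is $\theta=0$. Updating the first marginal sets $\tanh\theta_1=-\tanh(J/2)\tanh\theta_2$, and symmetrically for the second. With a fixed order, every sweep after the first thus multiplies both $\tanh\theta_i$ by $\tanh^2(J/2)$. The gap is a smooth function of $\theta$ with a nondegenerate minimum at zero. So the ratio of consecutive gaps tends to $\tanh^4(J/2)\ge1-8e^{-J}=1-O(e^{-K})$.

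\medskip
\noindent\textbf{Optimality of the step size.}
Let $K\ge2$ and $m=\min\{N,\lfloor K\rfloor\}$. Take uniform marginals on $\{-1,1\}$, and let $V=0$ if $x_1=\dots=x_m$ and $V=K$ otherwise. By symmetry, $P^\star\propto e^{-V}\mu$. Under $P^\star$, the first $m$ coordinates agree with probability $2/(2+(2^m-2)e^{-K})\ge2/3$. Their sum therefore has variance at least $2m^2/3$, and the covariance matrix $C$ of $x$ has an eigenvalue at least $2m/3$. In the coordinates $f_i=\theta_ix_i$, the linearization of \eqref{eq:sim} at $P^\star$ is $I-\alpha C$. It has an eigenvalue below $-1$ when $\alpha>3/m$.

\section{Proof of Theorem~\ref{thm:mot} (No Regularization)}

\noindent\textbf{Proof of Proposition~\ref{prop:round}.}
If $h=0$, take $Q=P$. If $h\ge1/2$, take $Q=\otimes_im_i$. Otherwise, we shrink $P$ by the factor $1-h$ before truncating it as in \cite{altschuler,lin}. Define
\[
r_i=\min\Big\{1,\frac{m_i}{(1-h)P_i}\Big\},\qquad\tilde P(x)=(1-h)P(x)\prod_ir_i(x_i),
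\]
with $r_i=1$ where $P_i=0$. Then $\tilde P\le P$ and $\tilde P_i\le m_i$. Let $\omega>0$ be one minus the mass of $\tilde P$. Since $1-\prod_ir_i\le\sum_i(1-r_i)$,
\[
\omega\le h+\sum_i\sum_{y\in X_i}\big((1-h)P_i(y)-m_i(y)\big)_+.
\]
By convexity, $a^2\le b^2/(1-h)+(a-b)^2/h$ for all real $a,b$. Taking $a=\sqrt{P_i(y)}$ and $b=\sqrt{m_i(y)}$ bounds each summand by $(a-b)^2/h$. Hence $\omega\le h+h^2/h=2h$.

Each measure $m_i-\tilde P_i$ is nonnegative with mass $\omega$. So
\[
Q=\tilde P+\omega^{1-N}\otimes_i(m_i-\tilde P_i)
\]
is a probability measure with marginals $m_i$. Both $P$ and $Q$ dominate $\tilde P$, which gives $\TV(P,Q)\le\omega$.\qed

\medskip
\noindent\textbf{Accuracy.}
Let $P$ be a Gibbs plan with $\Err(P)\le\epsilon^2/64$. Then $h^2=\sum_iH^2(P_i,\mu_i)$ satisfies $h\le\epsilon/8$. Let $Q^\circ\in\Pi$ minimize the unregularized cost. Proposition~\ref{prop:round} gives a measure $R$ with the marginals of $P$ and $\TV(Q^\circ,R)\le2h$. The function $\log P(x)+c(x)/\eta$ has the form $\oplus g$, so it has the same mean under $P$ and $R$. Writing $\mathrm{Ent}$ for the Shannon entropy, we get
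\[
0\le\KL(R\|P)=\mathrm{Ent}(P)-\mathrm{Ent}(R)+\frac{R(c)-P(c)}{\eta}.
\]
Thus $P(c)\le R(c)+\eta\log L\le Q^\circ(c)+2h+\epsilon/2$. Rounding $P$ to some $Q\in\Pi$ adds at most $2h$ to the cost. So $Q(c)\le Q^\circ(c)+\epsilon$.

\medskip
\noindent\textbf{Number of updates.}
We have $M\le1+1/\eta\le3\log L/\epsilon$. Let $t=\lceil125MN/\epsilon\rceil$, which is $O(N^2\log n/\epsilon^2)$. By \eqref{eq:rates} with $\gamma=1/N$, the average of $\Err(P^{(s)})$ over $t\le s<2t$ is at most $(11\epsilon/125)^2\le\epsilon^2/128$. The greedy scheme therefore reaches $\Err\le\epsilon^2/64$ within $2t$ updates.

For the random scheme, stop at an independent uniform time in $\{t,\dots,2t-1\}$ and test whether $\Err\le\epsilon^2/64$. By Markov's inequality, the test succeeds with probability at least $1/2$. Restart if it fails. The expected number of runs is at most two.

\medskip
\noindent\textbf{Number of operations.}
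Draw the random indices in batches of $\lfloor N/2\rfloor$. Let $I$ be the set of indices in a batch. Its updates depend only on the joint marginal $P_I$ of the coordinates in $I$, and they multiply $P$ by a function of those coordinates. We perform the batch in three steps.
\begin{enumerate}
\item Compute $P_I$, in $O(L)$ operations.
\item Run the updates on $P_I$. It has at most $\sqrt L$ entries and $N\le\log_2L$, so this takes $O(N\sqrt L)=O(L)$ operations.
\item Multiply $P$ by the ratio of the new $P_I$ to the old one, in $O(L)$ operations.
\end{enumerate}
A run has $O(t/N)=O(\log L/\epsilon^2)$ batches.

The initialization, the test and the rounding each take $O(L)$ operations. Indeed, a product of $N$ vectors is formed with $\sum_{j\le N}n^j=O(L)$ multiplications. All $N$ marginals are obtained by first computing the joint marginals of the two halves of the coordinates, which takes $O(L+Nn^{\lceil N/2\rceil})=O(L)$ operations in total. This proves Theorem~\ref{thm:mot}.\qed

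\section{Auxiliary Lemmas}
\label{sec:aux}

Both lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:tilt}
Let $q=\otimes_iq_i$ be a product probability measure. Let $U$ be a function of range at most $K$ that changes by at most $\beta_i$ when only $x_i$ changes, with $\sum_i\beta_i^2\le\tau$. Let $\nu\propto e^{-U}q$. Then $\KL(\nu\|q)$ and $\KL(q\|\nu)$ are at most $\min\{K,\tau\}$. Moreover, $\nu(\cdot\mid x_{-i})$ and $\nu_i$ have densities in $[e^{-\beta_i},e^{\beta_i}]$ with respect to $q_i$.
\end{lemma}

\begin{proof}
The bound $K$ holds because $|\log(d\nu/dq)|\le K$. For the bound $\tau$, we may assume $q(U)=0$. Jensen's inequality and the bounded differences inequality \cite{mcdiarmid} give $0\le\log q(e^{sU})\le s^2\tau/8$ for all real $s$. Hence $\KL(q\|\nu)=\log q(e^{-U})\le\tau/8$, and
\[
\KL(\nu\|q)\le\log q\big((d\nu/dq)^2\big)\le\log q(e^{-2U})\le\tau/2.
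\]
The density of $\nu(\cdot\mid x_{-i})$ is the normalized exponential of a function of range at most $\beta_i$. The density of $\nu_i$ is an average of such densities.
\end{proof}

\begin{lemma}\label{lem:elem}
Let $b\ge0$.
\begin{enumerate}
\item[(i)] If $w\ge-b$, then $w^2\le(2+b)(e^w-1-w)$.
\item[(ii)] If $d\nu/d\nu'\le e^b$, then $\KL(\nu\|\nu')\le(2+b)H^2(\nu,\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w\ge0$, use $e^w-1-w\ge w^2/2$. Now let $w=-y\le0$. The function $(2+y)e^{-y}-2+y$ vanishes at $y=0$ and has derivative $1-(1+y)e^{-y}\ge0$. Its nonnegativity rearranges to $e^{-y}-1+y\ge y^2/(2+y)$.

(ii) Let $y=\sqrt{d\nu/d\nu'}$. It suffices to integrate against $\nu'$ the inequality
\[
2y^2\log y-y^2+1\le\big(2+2\max\{\log y,0\}\big)(y-1)^2.
\]
Let $\phi(y)$ be the right side minus the left side, so that $\phi(1)=0$. For $y\le1$, we have $\phi'(y)=-4(y\log y-y+1)\le0$. For $y\ge1$, we have $\phi(y)=(y-1)(3y-1)-2(2y-1)\log y$, with $\phi'(1)=0$ and $\phi''(y)=6-4/y-2/y^2\ge0$. So $\phi\ge0$ in both cases.
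\end{proof}

\end{document}
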